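# Sharp bounds on spurious edges in network meta-analysis of covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariance matrices from several studies are combined, two genes that are independent in every study can become connected. We determine how small such spurious edges can be made in the worst case. Consider $k\ge2$ positive definite study matrices on $p\ge5$ genes whose arithmetic mean is at most $h$ times their harmonic mean. Take any rule that treats the studies symmetrically and is either affine equivariant, or continuous with values between these two means. Its largest spurious correlation and largest spurious partial correlation sum to at least $\frac12\log h$ on Fisher's $z$ scale, and every division of this total is attained. We then compute both errors exactly for the random covariance estimator of Bilgrau et al., for fixed degrees of freedom, equal sample sizes and $p>k$. That estimator attains the bound only for two studies. With many studies and genes, at a fixed ratio of sample size to degrees of freedom, its errors can be halved in the limit and cannot both be reduced further within this class of rules. A safeguarded version attains the bound. Under the random covariance model, with finite moments and fixed $p$, it almost surely equals the original estimator for all large $k$.

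## 1 Introduction

Gene networks are read off a covariance matrix in two ways. The correlation network joins genes that are marginally dependent, and the partial correlation network joins genes that are dependent given all others. To combine studies, Bilgrau et al. (2018) proposed the random covariance model (RCM), in which the study covariances follow an inverse Wishart distribution. In simulations from this model, their maximum likelihood estimator recovered the correlation network better than pooling when the studies were heterogeneous and sufficiently large. We ask what this estimator, and any improvement of it, can guarantee when the differences between studies are arbitrary but bounded. If every study agrees that an edge is absent, how strong can that edge be in the summary?

It is known that combining distributions can destroy independence. Genest and Wagner (1987) and Pennock and Wellman (1999) proved impossibility results for pooling probabilities. Nordhausen and Tyler (2015) showed that robust scatter matrices need not be diagonal under independence, and Virta (2018) characterized the covariance matrix among scatter functionals. Boege et al. (2023) studied matrices with prescribed zeros in both networks, and Lodhia, Levin and Levina (2022) compared arithmetic and harmonic means of sample covariances in operator norm. We know of no earlier work that gives the optimal size of the edges created by combining covariance matrices.

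We find this size for two broad classes of symmetric rules, affine equivariant rules and continuous means. The answer is a linear trade-off between the two networks. We then locate the RCM estimator with fixed degrees of freedom relative to the optimum and show how to close the gap. The proofs use several classical ideas: the inequalities of Wielandt and Kantorovich (see Horn and Johnson, 2013), the absence of continuous symmetric means on spheres (Eckmann, 1954; Chichilnisky, 1980), and the Markov–Krein method for moment problems (Karlin and Studden, 1966).

Section 2 defines the errors and states the results. Section 3 evaluates them numerically, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2 Spurious edges of a combined covariance matrix

A *profile* is a list $\mathbf C=(C_1,\dots,C_k)$ of $k\ge2$ positive definite $p\times p$ matrices. They may be sample covariances $S_i/n_i$ or the study covariances themselves. Write $\preceq$ for the Loewner order and put

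$$
A=\frac1k\sum_{i=1}^k C_i,\qquad H=\Big(\frac1k\sum_{i=1}^k C_i^{-1}\Big)^{-1},\qquad \eta=\lambda_{\max}(H^{-1}A).
$$

Then $H\preceq A\preceq\eta H$. We call $\eta$ the *heterogeneity*. It equals one exactly when the studies agree. It is unchanged by a linear change of variables and by inverting all the $C_i$.

A *rule* $F$ maps profiles to positive definite matrices. It is

- *symmetric* if the order of the studies is irrelevant;
- *affine equivariant* if $F(BC_1B^\top,\dots,BC_kB^\top)=BF(\mathbf C)B^\top$ for all invertible $B$;
- a *mean* if $H\preceq F(\mathbf C)\preceq A$ for every profile.

For $j\ne l$, let

$$
z_{jl}(X)=\operatorname{artanh}\frac{|X_{jl}|}{\sqrt{X_{jj}X_{ll}}}.
$$

Thus $z_{jl}(X)$ and $z_{jl}(X^{-1})$ are the absolute correlation and partial correlation on Fisher's scale. For $h>1$, the two worst-case errors of a rule are

$$
\begin{aligned}
\alpha_F(h)&=\sup\big\{z_{jl}(F(\mathbf C)) : \eta\le h,\ (C_i)_{jl}=0\text{ for all }i\big\},\\
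\beta_F(h)&=\sup\big\{z_{jl}(F(\mathbf C)^{-1}) : \eta\le h,\ (C_i^{-1})_{jl}=0\text{ for all }i\big\}.
\end{aligned}
$$

The suprema are over profiles and pairs of genes. Multiplying the output of a rule by a positive scalar changes neither error. Pooling, $F=A$, has $\alpha_F=0$, and $F=H$ has $\beta_F=0$. For every mean, both errors are at most $\frac12\log h$ by Lemma 1.

### 2.1 The lower bound

For $0\le\theta\le1$, let

$$
G_\theta=A^{1/2}\big(A^{-1/2}HA^{-1/2}\big)^{\theta}A^{1/2}.
$$

This is a continuous, symmetric, affine equivariant mean. Kim, Lawson and Lim (2011) studied the geometric mean $G_{1/2}$ of $A$ and $H$.

**Proposition 1 (Exact trade-off).** *Let $p\ge5$, $k\ge2$ and $h>1$. Let $F$ be a symmetric rule that is either (a) affine equivariant or (b) a continuous mean. There is a profile with $\eta\le h$ and $(C_i)_{12}=(C_i^{-1})_{12}=0$ for all $i$ at which $X=F(\mathbf C)$ satisfies*

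$$
z_{12}(X)+z_{12}(X^{-1})\ge\tfrac12\log h.
$$

*In particular,*

$$
\alpha_F(h)+\beta_F(h)\ge\tfrac12\log h. \tag{2.1}
$$

*Conversely, $\alpha_{G_\theta}(h)=\frac\theta2\log h$ and $\beta_{G_\theta}(h)=\frac{1-\theta}2\log h$.*

The bound does not decrease with the number of studies. For a continuous rule applied to sample covariances, it describes a bias that persists as the sample sizes grow.

For small heterogeneity, nearly the same bound holds without symmetry or continuity, and with unequal weights.

**Proposition 2 (Arbitrary means).** *Let $p\ge5$ and $h>1$. Define $A$, $H$ and $\eta$ using weights $w_i\in(0,\frac12]$ that sum to one. There is a profile with $\eta\le h$ and $(C_i)_{12}=(C_i^{-1})_{12}=0$ for all $i$ such that every $X$ with $H\preceq X\preceq A$ satisfies*

$$
z_{12}(X)+z_{12}(X^{-1})\ge\log\frac{2h}{1+h}.
$$

As $h\to1$, the right side is $\frac12\log h-O((h-1)^2)$.

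### 2.2 The random covariance estimator

In the RCM, $\Sigma_i\sim\mathcal W_p^{-1}(\Psi,\nu)$ and $S_i\mid\Sigma_i\sim\mathcal W_p(\Sigma_i,n_i)$, independently across studies. For fixed $\nu$, the estimator $\hat\Psi$ maximizes

$$
k\nu\log|\Psi|-\sum_{i=1}^k(\nu+n_i)\log|\Psi+S_i|. \tag{2.2}
$$

Put $C_i=S_i/n_i$, $t_i=n_i/(n_i+\nu)$ and $M=\hat\Psi/\nu$. The matrix $M$ has the same two networks as the estimated common covariance matrix. The likelihood equation is

$$
M^{-1}=\frac1k\sum_{i=1}^k\big((1-t_i)M+t_iC_i\big)^{-1}. \tag{2.3}
$$

By Lemma 2, $M$ lies between the harmonic and arithmetic means with weights proportional to $t_i$.

From now on all $n_i$ equal $n$, and $t=n/(n+\nu)$. Then $M$ is a symmetric, affine equivariant mean. It is one of the log-determinant divergence means of Chebbi and Moakher (2012).

Fix $h>1$. For an integer $d\ge2$, define $U_d>1>L_d>0$ and $Q_d$ by

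$$
U_d+(d-1)L_d=d,\qquad \frac1{U_d}+\frac{d-1}{L_d}=dh,\qquad Q_d=1+(d-2)(1-L_d). \tag{2.4}
$$

For $\tau>0$, let $\zeta(\tau)$ be the unique solution $z\in(0,\frac12\log h)$ of

$$
\frac{1-e^{-2z}}{1-e^{2z}/h}=\tau.
$$

The left side is strictly increasing in $z$, and replacing $z$ by $\frac12\log h-z$ inverts it. Hence $\zeta$ increases strictly from $0$ to $\frac12\log h$, and

$$
\zeta(\tau)+\zeta(1/\tau)=\tfrac12\log h. \tag{2.5}
$$

**Proposition 3 (Exact errors of the RCM estimator).** *Let $\nu$ be fixed and the sample sizes equal. If $p>k$, then*

$$
\alpha_M(h)=\zeta(Q_k\,n/\nu),\qquad \beta_M(h)=\zeta(Q_k\,\nu/n). \tag{2.6}
$$

*For every $p$, these expressions are upper bounds. With $Q_d$ in place of $Q_k$, they are lower bounds for each odd $d$ with $3\le d\le\min(k,p-1)$. Consequently:*

1. *For $p\ge5$, $M$ attains equality in (2.1) if and only if $k=2$.*
2. *If $\min(k,p)\to\infty$ with $h$ and $n/\nu$ fixed, both errors tend to $\frac12\log h$.*

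So for $k\ge3$ and $p\ge5$, some $G_\theta$ has strictly smaller worst-case errors in both networks. In the limit of part 2, the RCM estimator has the largest errors a mean can have. The rule $G_{1/2}$ halves both, and Proposition 1 excludes any larger simultaneous reduction among the rules it covers.

### 2.3 A safeguarded estimator

One would like to keep the likelihood estimator when the RCM is correct. This is compatible with attaining the bound. Define

$$
\delta(X,Y)=\frac12\log\frac{\lambda_{\max}(Y^{-1}X)}{\lambda_{\min}(Y^{-1}X)}.
$$

Fix $0<\theta<1$. If $\eta=1$, put $M^*=M$. Otherwise put

$$
q=\frac{2}{\log\eta}\max\Big\{\frac{\delta(M,A)}{\theta},\frac{\delta(M,H)}{1-\theta}\Big\},\qquad s=\min\{1,\max\{0,2-2q\}\},
$$

$$
M^*=sM+(1-s)G_\theta.
$$

**Proposition 4 (Attaining the bound).** *Let $M$ be computed with any $\nu\in(0,\infty)$, possibly estimated from the data. Then, for all $h>1$,*

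$$
\alpha_{M^*}(h)\le\tfrac\theta2\log h,\qquad \beta_{M^*}(h)\le\tfrac{1-\theta}2\log h.
$$

*Suppose further that the studies follow the RCM with true degrees of freedom $\nu_0>p+1$, and that $p$ and $n>p+1$ are fixed. Then, almost surely, $M^*=M$ for all sufficiently large $k$.*

Under these conditions, every limit distribution of the original estimator as $k\to\infty$ carries over to the safeguarded one.

### 2.4 The role of the assumptions

For large $h$, the bound (2.1) fails without the hypotheses of Proposition 1.

**Proposition 5 (Rules outside the bound).**

1. *For $k=2$, there is a continuous, affine equivariant mean whose two errors are at most $\log2$ for all $h$. There is also a symmetric mean with this property.*
2. *For every $k$, there is a continuous symmetric rule with $F(C,\dots,C)=C$ whose two errors are at most $\frac12\log3$ for all $h$.*

The rules in part 1 stay close to a single study. The rule in part 2 shrinks towards a diagonal matrix when the studies disagree.

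## 3 Numerical illustration

Table 1 evaluates (2.6) at $h=2$. Its first row attains the lower bound. For $p\ge5$ and any number of studies, the values in that row are achieved by $G_\theta$ and $M^*$ with a suitable $\theta$.

**Table 1.** Largest spurious edges of the RCM estimator, on the correlation scale, for $h=2$ and $p>k$.

| $k$ | $Q_k$ | $n=\nu$, either network | $n=4\nu$, correlation | $n=4\nu$, partial correlation |
|---|---|---|---|---|
| 2 | 1 | 0.17 | 0.28 | 0.06 |
| 3 | 1.64 | 0.22 | 0.30 | 0.09 |
| 11 | 5.88 | 0.30 | 0.32 | 0.21 |
| $\to\infty$ | $\to\infty$ | 0.33 | 0.33 | 0.33 |

Heterogeneity of this order is compatible with a very small value of the coefficient $\mathrm{ICC}=1/(\nu-p)$ of Bilgrau et al. Under the RCM with $\nu>p+1$, the heterogeneity of $\Sigma_1,\dots,\Sigma_k$ converges as $k\to\infty$ to

$$
\frac{\nu}{\nu-p-1}=1+(p+1)\frac{\mathrm{ICC}}{1-\mathrm{ICC}}.
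$$

Their lymphoma fit has $p=300$, $\hat\nu=773.16$ and an ICC of $0.0021$, which gives $1.64$. At this level, every rule covered by Proposition 1 creates a spurious correlation or partial correlation above $0.12$ on some profile. This calculation only indicates the scale of the bound. It does not show that any edge in the lymphoma network is spurious.

## 4 Discussion

For symmetric rules that are affine equivariant or continuous means, protecting one network has an exact price in the other. The RCM estimator with fixed $\nu$ pays the minimum for two studies and more for three or more. The safeguard removes the excess using only the matrices $A$ and $H$ in addition to the original fit.

The results concern the worst case and require nonsingular study matrices. They therefore do not cover sample covariances with $n_i<p$, as in most of the lymphoma studies. The exact trade-off assumes equal weights, and (2.6) assumes fixed $\nu$. When $\nu$ is estimated, Propositions 2 and 4 still apply, as does Proposition 1 if the estimate is symmetric and affine invariant. Regularized rules can beat (2.1) at large heterogeneity by Proposition 5, and we leave their optimal trade-off open.

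## Appendix A: Proofs

Lemmas 1 and 2 are stated and proved in Section A.5.

The extremal examples share one device. We specify matrices in auxiliary orthonormal coordinates that include two variables $x,x'$, and let genes 1 and 2 be $(x+x')/\sqrt2$ and $(x-x')/\sqrt2$. If $X_{xx'}=0$, their correlation under $X$ is $(X_{xx}-X_{x'x'})/(X_{xx}+X_{x'x'})$. Hence

$$
z_{12}(X)=\tfrac12\big|\log(X_{xx}/X_{x'x'})\big|. \tag{A.1}
$$

The change of coordinates is orthogonal, so the same formula holds for $X^{-1}$ when $(X^{-1})_{xx'}=0$.

### A.1 The lower bounds

**Proof of Proposition 1.** Put $m=p-3\ge2$ and $\rho=\sqrt{1-1/h}$. Use coordinates $(x,y,x',y')$ with $y\in\mathbb R^m$ and the others scalar. For a unit vector $u\in\mathbb R^m$, let

$$
C(u)=B(u)\oplus B',\qquad
B(u)=\begin{pmatrix}1&\rho u^\top\\ \rho u&I_m\end{pmatrix},\qquad
B'=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.
$$

The $xx$ and $x'x'$ entries both equal $1$ in $C(u)$, and both equal $h$ in $C(u)^{-1}$. By (A.1), the edge between genes 1 and 2 is absent from both networks.

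Consider any profile $C_i=C(u_i)$. Each eigenvalue $a$ of $B(u_i)$ lies in $[1-\rho,1+\rho]$, so $1/a\le h(2-a)$. Averaging gives, on the first block,

$$
H^{-1}\preceq h(2I-A)\preceq hA^{-1}. \tag{A.2}
$$

On the second block $H=A=B'$. Hence $\eta\le h$.

We claim that the $u_i$ can be chosen so that

$$
X=F(\mathbf C)=Y\oplus cB'\quad\text{with }c>0\text{ and }Y_{yx}=0. \tag{A.3}
$$

Given (A.3), write $\sigma=Y_{xx}$. Then $(X^{-1})_{xx}=1/\sigma$ and $(X^{-1})_{x'x'}=h/c$. By (A.1),

$$
z_{12}(X)+z_{12}(X^{-1})=\tfrac12|\log(\sigma/c)|+\tfrac12|\log(h\sigma/c)|\ge\tfrac12\log h.
$$

*Case (a).* Let $R$ rotate the first two coordinates of $\mathbb R^m$ by $2\pi/k$ and negate the others. It fixes no nonzero vector. Take $u_i=R^ie_1$. The transformation $y\mapsto Ry$ permutes the studies, so it leaves $X$ unchanged. Thus $RX_{yx}=X_{yx}$, which gives $X_{yx}=0$.

Any transformation $V$ of $(x',y')$ with $VB'V^\top=B'$ fixes every study, and therefore fixes $X$. Taking $V=-I$ shows that $X$ is block diagonal. After whitening $B'$, these $V$ form the full orthogonal group, so the second block of $X$ is a multiple of $B'$. This proves (A.3).

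*Case (b).* We have $0\preceq X-H\preceq A-H$, and the rows of $A-H$ indexed by $x',y'$ vanish. Hence $X=Y\oplus B'$ for every choice of the $u_i$. Suppose that $Y_{yx}$ never vanishes. Then

$$
f(u_1,\dots,u_k)=Y_{yx}/\|Y_{yx}\|
$$

is a continuous symmetric map $(S^{m-1})^k\to S^{m-1}$. It satisfies $f(u,\dots,u)=u$, because $H=A$ when the studies agree.

We now apply Eckmann's argument. Choose a base point on the diagonal. On the homotopy group $\pi_{m-1}$, the map $f$ induces a homomorphism $\mathbb Z^k\to\mathbb Z$. By symmetry, it has the form $(a_1,\dots,a_k)\mapsto N\sum_i a_i$ for an integer $N$. Restriction to the diagonal gives $kN=1$, which is impossible. This proves (A.3).

*Attainment.* Choose coordinates in which $A=I$. Then $H$ has spectrum in $[1/\eta,1]$ and $G_\theta=H^\theta$. Therefore

$$
\delta(G_\theta,A)\le\tfrac\theta2\log\eta,\qquad \delta(G_\theta,H)\le\tfrac{1-\theta}2\log\eta. \tag{A.4}
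$$

Lemma 1 gives the two upper bounds, and (2.1) forces equality in both. ∎

**Proof of Proposition 2.** No weight exceeds the sum of the others, so there is a closed planar polygon, possibly degenerate, with side lengths $w_i$. Thus there are unit vectors with $\sum_iw_iu_i=0$. Take $C_i=C(u_i)$.

Inequality (A.2) holds for any weights, and now $A=I\oplus B'$. As in case (b), every $X$ between $H$ and $A$ equals $Y\oplus B'$, here with $h^{-1}I\preceq Y\preceq I$. Kantorovich's inequality for a matrix with spectrum in $[1/h,1]$ gives

$$
Y_{xx}(Y^{-1})_{xx}\le\frac{(1+h)^2}{4h}.
$$

By (A.1),

$$
z_{12}(X)+z_{12}(X^{-1})\ge\frac12\log\frac{h}{Y_{xx}(Y^{-1})_{xx}}\ge\log\frac{2h}{1+h}.\qquad∎
$$

### A.2 The errors of the RCM estimator

Write $M_t$ to display the dependence on $t\in(0,1)$, and put

$$
\psi_t(a)=\frac{a-1}{1-t+ta}.
$$

Since $t\psi_t(a)=1-(1-t+ta)^{-1}$, equation (2.3) is equivalent to

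$$
\sum_{i=1}^k\psi_t\big(M_t^{-1/2}C_iM_t^{-1/2}\big)=0. \tag{A.5}
$$

**Proof of Proposition 3.** We have $\psi_t(1/a)=-\psi_{1-t}(a)$. Hence (A.5) and uniqueness give

$$
M_t(C_1,\dots,C_k)^{-1}=M_{1-t}(C_1^{-1},\dots,C_k^{-1}).
$$

Inversion preserves $\eta$, so $\beta_{M_t}=\alpha_{M_{1-t}}$. It suffices to treat $\alpha$.

*Step 1: a scalar calculation.* The function

$$
g_d(a)=\frac1a+\frac{(d-1)^2}{d-a}
$$

increases strictly from $d$ to infinity on $[1,d)$. Thus (2.4) has a unique solution, determined by $g_d(U_d)=dh$. Let $\mu_d$ put mass $1/d$ at $U_d$ and the remaining mass at $L_d$. Then $\int a\,d\mu_d=1$ and $\int a^{-1}d\mu_d=h$. Equation (2.4) also gives

$$
Q_d=U_d+L_d-1=\frac{L_d+(d-1)U_d}{d}=hU_dL_d.
$$

It follows that

$$
J_d(\lambda):=\int\frac{d\mu_d(a)}{1-t+t\lambda a}
=\frac{1-t+t\lambda Q_d}{(1-t)^2+t(1-t)\lambda(Q_d+1)+t^2\lambda^2Q_d/h}.
$$

The function $J_d$ is strictly decreasing for $\lambda>0$. The equation $J_d(\lambda)=1$ reduces to

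$$
(1-t)(\lambda-1)=tQ_d\lambda(1-\lambda/h).
$$

Since $t/(1-t)=n/\nu$, its positive solution is $\kappa_d=\exp\{2\zeta(Q_dn/\nu)\}$.

*Step 2: a bound on each study.* We show that $\eta\le h$ implies $C_i\preceq U_kA$. Normalize so that $A=I$. Operator convexity of inversion gives

$$
\sum_{j\ne i}C_j^{-1}\succeq(k-1)^2(kI-C_i)^{-1}.
$$

Hence $g_k(C_i)\preceq kH^{-1}\preceq khI$, and no eigenvalue of $C_i$ exceeds $U_k$.

*Step 3: the upper bound.* Now normalize instead so that $M=I$. Let $\lambda$ be the largest eigenvalue of $A$, with unit eigenvector $v$. Define a probability measure $\mu$ by

$$
\int f\,d\mu=\frac1k\sum_{i=1}^kv^\top f(C_i/\lambda)\,v.
$$

Step 2 gives $C_i\preceq U_k\lambda I$, so $\mu$ is supported in $(0,U_k]$. From $H^{-1}\preceq hA^{-1}$ and (2.3),

$$
\int a\,d\mu=1,\qquad \int a^{-1}d\mu\le h,\qquad \int\frac{d\mu(a)}{1-t+t\lambda a}=1. \tag{A.6}
$$

Write $U=U_k$, $L=L_k$ and $c=(1-t)/(t\lambda)$. For some constant $b$, partial fractions give

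$$
\frac{(a-L)^2(U-a)}{a(a+c)}=b-a+\frac{L^2U}{c}\cdot\frac1a-\frac{(c+L)^2(c+U)}{c}\cdot\frac1{a+c}.
$$

The left side is nonnegative on the support of $\mu$ and zero on the support of $\mu_k$. Integrating against $\mu-\mu_k$ and using the first two relations in (A.6), we obtain

$$
\int\frac{d\mu(a)}{a+c}\le\int\frac{d\mu_k(a)}{a+c}.
$$

By the third relation, this says that $1\le J_k(\lambda)$. Hence $\lambda\le\kappa_k$ and $M\preceq A\preceq\kappa_kM$. Lemma 1 gives $\alpha_M(h)\le\frac12\log\kappa_k$.

*Step 4: extremal profiles.* Let $d\le p-1$. Suppose that $v_1,\dots,v_k\in\mathbb R^d$ are unit vectors with first coordinate $d^{-1/2}$ and

$$
\frac1k\sum_{i=1}^kv_iv_i^\top=\frac1dI_d.
$$

For $d=k$, take the columns of an orthogonal matrix whose first row is constant and positive. For odd $d\le k$, take the remaining coordinates of $v_i$ to be

$$
\sqrt{2/d}\,\cos(2\pi ij/k),\quad \sqrt{2/d}\,\sin(2\pi ij/k),\qquad 1\le j\le(d-1)/2.
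$$

Define

$$
B_i=L_dI_d+(U_d-L_d)v_iv_i^\top,\qquad C_i=B_i\oplus I_{p-d}.
$$

For any function $f$, we have $k^{-1}\sum_if(B_i)=(\int f\,d\mu_d)I_d$. Therefore

$$
A=I_p,\qquad H=h^{-1}I_d\oplus I_{p-d},\qquad M=\kappa_d^{-1}I_d\oplus I_{p-d},
$$

where the last equality follows from $J_d(\kappa_d)=1$ and uniqueness in (2.3). In particular, $\eta=h$.

Let $x$ be the first coordinate and $x'$ the last. In every study they are uncorrelated and have variance one. By (A.1), genes 1 and 2 are uncorrelated in every study, while $z_{12}(M)=\frac12\log\kappa_d$. This proves the lower bounds and (2.6).

*Step 5: consequences.* Since $Q_2=1$, equation (2.5) gives equality in (2.1) for $k=2$. For $k\ge3$, take $d=3$. Then $Q_3>1$, so the sum of the errors exceeds $\frac12\log h$. Finally, $L_d=(d-1)/(dh-1/U_d)\to1/h$ as $d\to\infty$. Hence $Q_d\to\infty$, which proves part 2. ∎

### A.3 The safeguard

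**Proof of Proposition 4.** For fixed $Y$ and $r$, the set $\{X:\delta(X,Y)\le r\}$ is convex. Indeed, membership means that $cY\preceq X\preceq e^{2r}cY$ for some $c>0$, and such inequalities can be averaged. If $s>0$, then $q<1$, so $M$ satisfies both inequalities in (A.4) in place of $G_\theta$. Thus $M^*$ always satisfies them, and Lemma 1 gives the error bounds.

For the second claim, affine invariance of $q$ at each $t$ allows us to take $\Psi=I$. The $C_i$ are then independent with a common orthogonally invariant law, and

$$
\mathbb EC_i=\frac{1}{\nu_0-p-1}I,\qquad \mathbb EC_i^{-1}=\frac{n\nu_0}{n-p-1}I.
$$

Almost surely, $A$ and $H$ converge to multiples of $I$, and

$$
\eta\to\frac{n\nu_0}{(n-p-1)(\nu_0-p-1)}>1.
$$

It remains to show that $\delta(M_t,I)\to0$ uniformly in $t\in(0,1)$. Then $q\to0$, and $s=1$ eventually, however $\nu$ is chosen.

For $t\in[0,1]$, we have $1-1/a\le\psi_t(a)\le a-1$. By orthogonal invariance and dominated convergence,

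$$
\mathbb E\,\psi_t(C_1/c)=\gamma(t,c)I
$$

for a continuous scalar function $\gamma$ that is strictly decreasing in $c>0$. The bounds on $\psi_t$ show that $\gamma(t,\cdot)$ has a root $c(t)$ in a fixed compact subinterval of $(0,\infty)$. The root is unique, and therefore continuous in $t$.

Fix $\varepsilon\in(0,1)$ and put $c_\pm(t)=(1\pm\varepsilon)c(t)$. On $[0,1]$, the function $\gamma(t,c_+(t))$ is negative and $\gamma(t,c_-(t))$ is positive, and both are bounded away from zero. The uniform strong law of large numbers applies, since the summands below are continuous in $t$ and have an integrable envelope. Almost surely, for all large $k$ and all $t$,

$$
\sum_i\psi_t\big(C_i/c_+(t)\big)\prec0\prec\sum_i\psi_t\big(C_i/c_-(t)\big).
$$

In the notation of Lemma 2, this gives $T(c_+I)\preceq c_+I$ and $c_-I\preceq T(c_-I)$. That lemma yields $c_-(t)I\preceq M_t\preceq c_+(t)I$. Let $\varepsilon$ tend to zero along a sequence. ∎

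### A.4 Rules outside the bound

**Proof of Proposition 5.** For part 1, let $f(a)=(1+a)/2$ for $a\le1$ and $f(a)=2a/(1+a)$ for $a\ge1$. Then

$$
X=C_1^{1/2}f\big(C_1^{-1/2}C_2C_1^{-1/2}\big)C_1^{1/2}
$$

is a continuous, affine equivariant mean. Since $\frac12\le f\le2$, we have $\delta(X,C_1)\le\log2$. Lemma 1, applied with $C_1$ and with $C_1^{-1}$, bounds both errors. Sorting the two matrices lexicographically before applying the formula gives a symmetric mean with the same bounds.

For part 2, let $D$ be the diagonal part of $A$ and define

$$
X^{-1}=\eta^{-2}H^{-1}+(1-\eta^{-2})(A+D)^{-1}.
$$

This rule is continuous and symmetric, and it returns $C$ when all studies equal $C$. Since $A^{-1}\preceq H^{-1}\preceq\eta A^{-1}$ and $1+\eta^{-1}-\eta^{-2}\le\frac54$, we have $\frac45A\preceq X\preceq A+D$. If $A_{jl}=0$, the $\{j,l\}$ block of $X$ lies between $\frac45$ and $2$ times that of $D$. Lemma 1 applied to these blocks gives $z_{jl}(X)\le\frac12\log\frac52$.

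Next, let $W$ be the conditional covariance matrix of genes $j,l$ given the others under $A+D$. It dominates the corresponding block of $D$, and its diagonal entries are at most twice those of $D$. Hence

$$
W_{jl}^2\le(W_{jj}-D_{jj})(W_{ll}-D_{ll})\le\tfrac14W_{jj}W_{ll}.
$$

The $\{j,l\}$ block of $(A+D)^{-1}$ is $W^{-1}$, which has the same absolute correlation as $W$. If $(H^{-1})_{jl}=0$, the corresponding block of $X^{-1}$ is a nonnegative multiple of $W^{-1}$ plus a positive diagonal matrix. Thus $z_{jl}(X^{-1})\le\operatorname{artanh}\frac12=\frac12\log3$. ∎

### A.5 Two lemmas

The first lemma is a form of Wielandt's inequality.

**Lemma 1.** *If $X,Y$ are positive definite and $Y_{jl}=0$, then $z_{jl}(X)\le\delta(X,Y)$. Consequently, a correlation that vanishes in all studies has Fisher transform at most $\delta(X,A)$ in absolute value under $X$. For a partial correlation that vanishes in all studies, the bound is $\delta(X,H)$.*

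**Proof.** Rescale so that the $\{j,l\}$ block of $Y$ is the identity. The corresponding block of $X$ has eigenvalues $\lambda_1\ge\lambda_2$ with $\lambda_1/\lambda_2\le e^{2\delta(X,Y)}$. Its correlation $r$ satisfies

$$
1-r^2=\frac{\lambda_1\lambda_2}{X_{jj}X_{ll}}\ge\frac{4\lambda_1\lambda_2}{(\lambda_1+\lambda_2)^2}.
$$

Hence $|r|\le(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)\le\tanh\delta(X,Y)$. The remaining statements follow because $A$ inherits the common zeros of the $C_i$, $H^{-1}$ inherits those of the $C_i^{-1}$, and $\delta(X^{-1},Y^{-1})=\delta(X,Y)$. ∎

Existence and uniqueness in the second lemma are known (Chebbi and Moakher, 2012; Bilgrau et al., 2018). We include a proof because we also need the comparison statement.

**Lemma 2.** *Let all $C_i$ be positive definite, let $\nu>0$, and put*

$$
T(X)=\Big\{\frac1k\sum_{i=1}^k\big((1-t_i)X+t_iC_i\big)^{-1}\Big\}^{-1}.
$$

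*If positive definite $X,Y$ satisfy $X\preceq T(X)$ and $T(Y)\preceq Y$, then $X\preceq Y$. Equation (2.3) has a unique positive definite solution $M$, and $\nu M$ maximizes (2.2). The solution is affine equivariant and lies between the harmonic and arithmetic means with weights proportional to $t_i$.*

**Proof.** The map $T$ is monotone, and $T(\lambda Y)\prec\lambda T(Y)$ for $\lambda>1$. Let $\lambda$ be least with $X\preceq\lambda Y$. If $\lambda>1$, then

$$
X\preceq T(X)\preceq T(\lambda Y)\prec\lambda Y,
$$

contradicting minimality. This proves the comparison statement and uniqueness.

Choose $c>0$ with all $S_i\succeq cI$. In terms of the eigenvalues $\lambda_j$ of $\Psi$, expression (2.2) is at most

$$
\sum_{j=1}^p\Big\{k\nu\log\lambda_j-\Big(k\nu+\sum_in_i\Big)\log(\lambda_j+c)\Big\}.
$$

Each summand is bounded above and tends to $-\infty$ at zero and at infinity. So a maximum exists, and it satisfies (2.3). Equivariance follows from uniqueness.

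Finally, two applications of operator convexity of inversion to (2.3) give

$$
M\preceq\frac1k\sum_i\big((1-t_i)M+t_iC_i\big),\qquad
M^{-1}\preceq\frac1k\sum_i\big((1-t_i)M^{-1}+t_iC_i^{-1}\big).
$$

Rearranging yields $M\preceq\sum_iw_iC_i$ and $M^{-1}\preceq\sum_iw_iC_i^{-1}$, where $w_i=t_i/\sum_jt_j$. ∎
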